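\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Prop.}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Defn.}
\newtheorem{example}{Ex.}
\newtheorem{remark}{Remark}
\newcommand{\ul}{\underline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\GU}{\Gamma_{\mathrm{UCC}}}
\newcommand{\GQ}{\Gamma_{\mathrm{QGC}}}
\newcommand{\Rnew}{R_{\mathrm{new}}}

\begin{document}
\title{Short Parity Checks Enlarge the Coset Code Inner Bound for the Classical-Quantum MAC with Distributed States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
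We study the two-sender classical-quantum multiple access channel in which each sender knows one component of an IID classical state non-causally (QMSTx). Padakandla's inner bound for this channel combines IID codes with union coset codes (UCC), and its receiver recovers the sum of two codewords. We derive an inner bound for every QMSTx that uses only short parity checks of this sum. It is evaluated from a one-letter test channel, with the check length as a parameter. It contains the UCC bound, and its version for Abelian groups contains the quasi-group code bound known for classical channels. The gain can be an unbounded factor. On a sequence of binary-input channels with independent states and non-commuting outputs, the ratio of the new sum rate to the sum capacity tends to one. For each fixed $\ell$, the same ratio for the $\ell$-letter extensions of the two earlier bounds, optimized over all auxiliary variables, tends to zero. For a family of classical channels with defects and erasures, we prove an outer bound and show that the new inner bound is within a factor $e$ of capacity for all parameter values.
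\end{abstract}

\section{Introduction}
Two senders share a classical-quantum (CQ) multiple access channel (MAC) governed by an IID sequence of classical state pairs $(S_1,S_2)$. Sender $j$ sees the whole $S_j$ sequence before it transmits. On inputs $x_1,x_2$ in state $s_1,s_2$, the receiver obtains a system prepared in $\rho_{x_1x_2s_1s_2}$. Following Padakandla \cite{Pad}, we call this channel a QMSTx. The main theorem of that work \cite[Thm.~3]{Pad} is an inner bound that combines IID codes with union coset codes (UCC). To our knowledge it is the largest known single-letter inner bound for a general QMSTx. This article enlarges it, and makes three contributions.

The first is the new bound, Thm.~\ref{Thm:Main}. A UCC receiver reconstructs the sum of two codewords in every coordinate. Its uncertainty about every coordinate is therefore subtracted from the rate, even if the senders can influence very few coordinates. We cut the codewords into blocks of a fixed length $k$ and keep one parity check per block. The receiver's uncertainty is then charged only in blocks that both senders use, and never in excess of what the block can deliver. With $k=1$ and all blocks in use, we recover the bound of \cite{Pad}.

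The second concerns groups. For classical channels, Heidari, Shirani and Pradhan \cite{HSP} obtained another inner bound from quasi-group codes (QGC). Thm.~\ref{Thm:Group} extends our bound to finite Abelian groups, and Prop.~\ref{Prop:QGC} shows that the extension contains their region. In particular, their region is achievable with quantum outputs and dependent states.

The third is a proof that the enlargement is strict and can be large. Neither earlier bound restricts its auxiliary alphabets, so the comparison needs a converse that covers all of them. We prove one for a class of channels built from two defective memories (Prop.~\ref{Prop:Old}). On a non-commutative family in this class, the new bound attains a fraction of the sum capacity that tends to one, while each fixed multi-letter extension of the earlier bounds attains a fraction that tends to zero (Thm.~\ref{Thm:Qubit}). On the classical erasure channels in the class, the new bound is within a factor $e$ of capacity (Thm.~\ref{Thm:Erasure}). We do not determine the capacity region of a general QMSTx, nor the exact capacity of these families.

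Sec.~\ref{Sec:Prelim} states the problem and the tools we quote. Sec.~\ref{Sec:Idea} explains the idea on an example. Sec.~\ref{Sec:Main} proves the bound over finite fields and Sec.~\ref{Sec:Group} extends it to groups. Sec.~\ref{Sec:Compare} contains the converses and the comparisons.

Coding with non-causal state information goes back to the defective memories of Kuznetsov and Tsybakov \cite{KT} and to Gel'fand and Pinsker \cite{GP}. Boche, Cai and N\"otzel \cite{BCN} treated a single sender with a quantum receiver. Philosof and Zamir \cite{PZ} showed that two senders can gain by binning with a common linear code, and Padakandla and Pradhan \cite{PP} developed this into general bounds over fields and groups. Gains from blocks of fixed length are known in distributed source coding. Shirani and Pradhan \cite{SP} combine a fixed-length layer with a long one and extract a single-letter region. For the modulo-sum problem, Kakishima and Watanabe used sums of adjacent source bits as auxiliary variables; see Tsujino and Watanabe \cite{TW} for an account and further results. Our way of turning hashes of IID sequences into encoders is that of Yassaee, Aref and Gohari \cite{YAG}.

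\section{Preliminaries and Problem Statement}
\label{Sec:Prelim}
All alphabets are finite and all Hilbert spaces are finite dimensional. Logarithms are to base $2$, $x^+=\max\{x,0\}$, $[n]=\{1,\dots,n\}$, and $h_b$ is the binary entropy function. An underline denotes a pair, as in $\ul U=(U_1,U_2)$, and $j'$ is the element of $[2]$ other than $j$.

A QMSTx consists of input sets $\mathcal X_j$, state sets $\mathcal S_j$, a probability mass function (PMF) $p_{\ul S}$, density operators $\rho_{\ul x\,\ul s}$ on $\mathcal H_Y$, and cost functions $\kappa_j:\mathcal X_j\times\mathcal S_j\to[0,\infty)$. The channel is memoryless. The cost of a sequence is $\overline\kappa_j(x_j^n,s_j^n)=\frac1n\sum_t\kappa_j(x_{jt},s_{jt})$.

\begin{definition}
A code of length $n$ has message sets $\mathcal M_j$, encoders $e_j:\mathcal M_j\times\mathcal S_j^n\to\mathcal X_j^n$, and a POVM on $\mathcal H_Y^{\otimes n}$ with outcomes in $\mathcal M_1\times\mathcal M_2$. Its error probability and costs are averaged over the states and over independent uniform messages.
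\end{definition}

\begin{definition}
A quadruple $(\ul R,\ul\tau)\in[0,\infty)^4$ is achievable if there is a sequence of codes with vanishing error probability, $\liminf\frac1n\log|\mathcal M_j|\ge R_j$, and cost at most $\tau_j+o(1)$ for sender $j$. The capacity region $\mathscr C$ is the closure of the set of achievable quadruples.
\end{definition}

The region $\mathscr C$ is convex by time sharing. We quote two results.

\begin{fact}[Winter \cite{Win}]
\label{Fact:MAC}
On a CQ MAC without states, let $A_1,A_2$ be independent inputs and $B$ the output. Every non-negative pair with $R_j\le I(A_j;B|A_{j'})$ for $j\in[2]$ and $R_1+R_2\le I(\ul A;B)$ lies in the capacity region.
\end{fact}

The codes in \cite{Win} are obtained by IID random selection and time sharing. By the law of large numbers, they can be chosen so that their average input costs converge to the expected costs of $A_1$ and $A_2$.

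We call a classical register $K$, indexed by $n$, \emph{asymptotically uniform given} $B$ if the state of $KB$ is within trace distance $o(1)$ of the product of the uniform state on $K$ and the state of $B$.

\begin{fact}[Privacy amplification \cite{Ren,TCR}]
\label{Fact:PA}
Take $n$ copies of a state on $AB$ with $A$ classical, and let $\delta>0$. Draw $f$ independently from a two-universal family of functions whose range has at most $2^{n(H(A|B)-\delta)^+}$ elements. Then $f(A^n)$ is asymptotically uniform given $(f,B^n)$.
\end{fact}

The family of all functions and the family of all $\Fq$-linear maps are both two-universal. We also use a consequence of the Alicki--Fannes inequality \cite{AF}: if $\log\dim K=O(n)$, a change of $o(1)$ in trace distance changes $H(K|B)$ by $o(n)$, whatever the dimension of $B$.

\section{Role of Short Parity Checks}
\label{Sec:Idea}
We first recall the bound to be improved and then exhibit its weakness.

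\subsection{Decoding the Sum of Two Codewords}
\begin{definition}
A test channel consists of a time-sharing variable $Q$ independent of $\ul S$, finite sets $\cU_1,\cU_2$, a finite Abelian group $\cV$, and conditional PMFs $p_{U_jV_jX_j|S_jQ}$ on $\cU_j\times\cV\times\mathcal X_j$. Its state $\sigma$ has classical registers with joint PMF
\[
p_Q\,p_{\ul S}\,p_{U_1V_1X_1|S_1Q}\,p_{U_2V_2X_2|S_2Q},
\]
a register $W=V_1+V_2$, and a system $Y$ prepared in $\rho_{\ul X\,\ul S}$.
\end{definition}

With all quantities evaluated on $\sigma$, put
\begin{align*}
\beta_j&=I(U_j;U_{j'}Y|Q)-I(U_j;S_j|Q)=H(U_j|S_jQ)-H(U_j|U_{j'}YQ),\\
\beta_{12}&=I(\ul U;Y|Q)-I(\ul U;\ul S|Q)=H(U_1|S_1Q)+H(U_2|S_2Q)-H(\ul U|YQ),\\
\GU&=\min_{j}H(V_j|U_jS_jQ)-H(W|\ul UYQ).
\end{align*}
For a real number $\Gamma$, let $\cR(\Gamma)$ be the set of $(\ul R,\ul\tau)\in[0,\infty)^4$ such that
\[
R_j\le\beta_j+\Gamma,\qquad R_1+R_2\le\beta_{12}+\Gamma,\qquad \tau_j\ge\E\,\kappa_j(X_j,S_j)\qquad(j\in[2]).
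\]

\begin{theorem}[{Padakandla \cite[Thm.~3]{Pad}}]
\label{Thm:Old}
If $Q$ is constant and $\cV$ is a finite field, then $\cR(\GU)\subseteq\mathscr C$.
\end{theorem}

The region $\cR(0)$ is the one given by IID codes. Our proofs do not rely on Thm.~\ref{Thm:Old}.

\subsection{A MAC Built from Two Defective Memories}
\begin{example}
\label{Ex:Mem}
Fix a field $\Fq$, numbers $0<a_1\le a_2\le1$, and density operators $(\omega_z:z\in\Fq)$ of a system $B$. The inputs lie in $\Fq$ and have zero cost. The states are independent and lie in $\Fq\cup\{*\}$, with $P(S_j=*)=a_j$ and all other values equally likely. Put
\[
E_j=\mathbf 1\{S_j=*\},\qquad
Z_j=\begin{cases}X_j&\text{if }E_j=1,\\ S_j&\text{if }E_j=0,\end{cases}
\qquad Z=Z_1+Z_2.
\]
The output is $Y=(E_1,E_2,B)$, with $B$ prepared in $\omega_Z$. In the \emph{erasure case}, $B$ is classical and equals $Z$, except that it is replaced by an erasure symbol with probability $\epsilon$.
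\end{example}

Each sender thus writes into a cell that works with probability $a_j$ and is otherwise stuck at a random value. The receiver is told which cells work and takes a noisy reading of the sum.

In the erasure case, Thm.~\ref{Thm:Old} suggests two strategies. The senders can use only the positions where both cells work, for a sum rate of $(1-\epsilon)a_1a_2\log q$. Or they can take $U_j=E_j$ and $V_j=Z_j$ with uniform inputs, which gives $\GU=(a_1-\epsilon)\log q$. The second strategy does not need the working cells to coincide, but it yields nothing once $\epsilon\ge a_1$. Prop.~\ref{Prop:Old} will show that in this range no test channel improves on the first.

Now group the positions into blocks of length $k$. A sender with a working cell anywhere in a block can set the sum of its $k$ cells to any value it likes. If both senders can do so and no position is erased, the receiver learns the sum of the two chosen values. It also knows whether this has happened. Each block is therefore one use of an additive erasure MAC without states, on which an outer code achieves every pair with
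\begin{equation}
\label{Eq:ExRate}
R_1+R_2\le\frac1k\big(1-(1-a_1)^k\big)\big(1-(1-a_2)^k\big)(1-\epsilon)^k\log q .
\end{equation}
For $a_1=a_2=\epsilon=a$ small and $k\approx1/a$, this is of order $a\log q$. The first strategy gives less than $a^2\log q$ and the second gives zero.

\subsection{Choosing the Length of a Check}
A check must be long enough to meet a working cell of each sender and short enough to miss the erasures. The two strategies above correspond to checks of length one and to checks whose length grows with the code. In the general scheme, each sender marks the letters at which it has good control of $V_j$, and uses a block if that block contains a marked letter. The senders need not know each other's marks.

\section{Inner Bound based on Short Parity Checks}
\label{Sec:Main}
\begin{definition}
\label{Def:Design}
A check design for a test channel consists of an integer $k\ge1$, sets $\cA_j\subseteq\cU_j$ of marked letters with $P(U_j\in\cA_j)>0$, and a projective measurement on $\mathcal H_Y$, possibly trivial.

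Apply the measurement to $\sigma$, keeping both its outcome $C$ and the measured system $Y$. Put $O=(Q,\ul U,C)$ and let $h(o)=H(W|Y,O=o)$ in the resulting state. Let $O_1,\dots,O_k$ be IID copies of $O$, and let $\mathcal E_j$ be the event that $U_{jt}\in\cA_j$ for some $t\in[k]$. Define
\[
\theta_j=P(\mathcal E_j)=1-P(U_j\notin\cA_j)^k,\qquad
G=\E\Big[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\Big(\log|\cV|-\sum_{t=1}^kh(O_t)\Big)^{+}\Big].
\]
\end{definition}

\begin{theorem}
\label{Thm:Main}
For every QMSTx, every test channel with $\cV=\Fq$, and every check design, $\cR(\Gamma)\subseteq\mathscr C$, where
\begin{equation}
\label{Eq:Gamma}
\Gamma=\frac{G-\Lambda}{k},\qquad
\Lambda=\max_{j\in[2]}\ \theta_j\big(\log q-H(V_j|U_jS_jQ,\,U_j\in\cA_j)\big).
\end{equation}
\end{theorem}

\begin{remark}
Take $k=1$, $\cA_j=\cU_j$ and the trivial measurement. Then $G=\log q-H(W|\ul UYQ)$ and $\Lambda=\log q-\min_jH(V_j|U_jS_jQ)$, so $\Gamma=\GU$. Hence Thm.~\ref{Thm:Main} contains Thm.~\ref{Thm:Old}. For every $k$, all entropies in \eqref{Eq:Gamma} refer to one use of the channel, and $k$ enters $G$ only through an expectation over IID classical variables.
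\end{remark}

The rest of this section proves Thm.~\ref{Thm:Main}. We hash IID copies of the test channel, turn the hash values into the inputs of a MAC without states, and bound the mutual informations of that MAC. Put $\mu=\log|\cV|-\Lambda$.

\subsection{Code Structure}
On a block of $k$ copies of $\sigma$, let $D_j=\sum_{t=1}^kV_{jt}$ if $\mathcal E_j$ occurs. Otherwise let $D_j$ be a fresh uniform element of $\cV$. Put $D=D_1+D_2$.

\begin{lemma}
\label{Lem:Block}
We have $H(D_j|Q^kS_j^kU_j^k)\ge\mu$ for $j\in[2]$, and $H(D|Q^k\ul U^kY^k)\le\log|\cV|-G$.
\end{lemma}

\begin{proof}
Given $(Q^k,S_j^k,U_j^k)$, the variables $V_{j1},\dots,V_{jk}$ are independent. Outside $\mathcal E_j$, the entropy of $D_j$ is $\log|\cV|$. On $\mathcal E_j$, it is at least the entropy of $V_{jt}$ at the first marked position $t$. Given that position, $(Q_t,S_{jt},U_{jt})$ has the law of $(Q,S_j,U_j)$ conditioned on $U_j\in\cA_j$. Averaging gives
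\begin{equation}
\label{Eq:BlockA}
H(D_j|Q^kS_j^kU_j^k)\ge(1-\theta_j)\log|\cV|+\theta_jH(V_j|U_jS_jQ,\,U_j\in\cA_j),
\end{equation}
and the right side is at least $\mu$.

For the second claim, measure each $Y_t$. By data processing, this does not decrease the conditional entropy. Given $O^k=o^k$, the $k$ pairs $(W_t,Y_t)$ are in a product state. On $\mathcal E_1\cap\mathcal E_2$ we have $D=\sum_tW_t$, so
\[
H(D|Y^k,O^k=o^k)\le\min\Big\{\log|\cV|,\ \sum_th(o_t)\Big\}.
\]
Outside that event the entropy is at most $\log|\cV|$. Average over $o^k$.
\end{proof}

Fix $\delta>0$ and take $b$ independent blocks. The length is $n=bk$, and $b\to\infty$. Independently of everything else, draw uniformly random functions $f_j:\cU_j^n\to\{0,1\}^{n_j}$ and one uniformly random linear map $\varphi:\cV^b\to\cL=\Fq^{\,l}$, where
\[
n_j=\big\lfloor n(H(U_j|S_jQ)-\delta)^+\big\rfloor,\qquad l=\big\lfloor b(\mu-\delta)^+/\log q\big\rfloor .
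\]
Define
\[
K_j=f_j(U_j^n),\qquad L_j=\varphi(D_j^b),\qquad M_j=(K_j,L_j),\qquad\Omega=(Q^n,f_1,f_2,\varphi).
\]
We call the joint state of all these registers the \emph{reference state}. Because the senders share $\varphi$,
\begin{equation}
\label{Eq:Linear}
L_1+L_2=\varphi(D^b).
\end{equation}

\subsection{Encoding}
By Lemma~\ref{Lem:Block} and Fact~\ref{Fact:PA} applied to the $b$ blocks, $L_j$ is asymptotically uniform given $(\Omega,S_j^n,U_j^n)$, and hence given $(\Omega,S_j^n,K_j)$. By Fact~\ref{Fact:PA} again, $K_j$ is asymptotically uniform given $(\Omega,S_j^n)$. The triangle inequality shows that $M_j$ is asymptotically uniform given $(\Omega,S_j^n)$.

In the reference state, the law of $(\Omega,\ul S^n,\ul M,\ul X^n)$ factors as
\[
P_\Omega\;p_{\ul S}^n\prod_{j=1}^2P_{M_j|\Omega S_j^n}\,P_{X_j^n|M_j\Omega S_j^n}.
\]
The \emph{operational state} is obtained by replacing each $P_{M_j|\Omega S_j^n}$ by the uniform PMF. Thus sender $j$ is handed a uniform $M_j$ and draws its input from $P_{X_j^n|M_j\Omega S_j^n}$, which we define arbitrarily on null events. Each replacement changes the joint law by $o(1)$ in total variation. The two states of $(\Omega,\ul M,Y^n)$ are therefore $o(1)$ apart, and the expected operational cost of sender $j$ is $\E\,\kappa_j(X_j,S_j)+o(1)$.

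\subsection{Decoding POVM}
The decoder is that of an outer code which uses the construction above as a single letter. The same step removes all randomness from the encoders.

\begin{lemma}
\label{Lem:Outer}
Let $I_j=I(M_j;Y^n|M_{j'}\Omega)$ and $I_{12}=I(\ul M;Y^n|\Omega)$ in the operational state. If a non-negative quadruple satisfies $nR_j\le I_j$, $n(R_1+R_2)\le I_{12}$ and $\tau_j\ge\E\,\overline\kappa_j$ for $j\in[2]$, then it lies in $\mathscr C$.
\end{lemma}

\begin{proof}
First fix a value of $\Omega$. Write $X_j^n=F_j(M_j,S_j^n)$, where $F_1,F_2$ are independent random maps, independent of $(\ul M,\ul S^n)$. Averaging over the states gives a CQ MAC without states whose inputs are $A_j=(M_j,F_j)$. The cost of an input is its expected cost over $S_j^n$. A code for this MAC is a code with deterministic encoders for the QMSTx. Independence of $A_1$ and $A_2$ gives
\[
I(A_j;Y^n|A_{j'})=I(A_j;Y^nA_{j'})\ge I(M_j;Y^n|M_{j'}),
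\]
and also $I(\ul A;Y^n)\ge I(\ul M;Y^n)$. Fact~\ref{Fact:MAC} proves the claim for this value of $\Omega$.

For each value of $\Omega$, the three informations satisfy $\max_jI_j\le I_{12}\le I_1+I_2$. The dominant corners of the rate region are then $(I_1,I_{12}-I_1)/n$ and $(I_{12}-I_2,I_2)/n$. They are linear in the informations, so time sharing over the values of $\Omega$ completes the proof.
\end{proof}

\subsection{Rate Analysis}
The alphabets of $M_1,M_2$ have size $2^{O(n)}$. By continuity we may evaluate $I_1,I_2,I_{12}$ in the reference state and treat $\ul M$ as uniform given $\Omega$, at a cost of $o(n)$. The chain rule and Lemma~\ref{Lem:Block} give
\[
H(\ul U^nD^b|Y^n\Omega)\le nH(\ul U|YQ)+b(\log|\cV|-G).
\]
Also $\log|\cL|\ge b(\mu-\delta)-O(1)$ and $b(\mu-\log|\cV|+G)=n\Gamma$. Hence
\begin{equation}
\label{Eq:Core}
\log|\cL|-H(\ul U^nD^b|Y^n\Omega)\ge n\big(\Gamma-H(\ul U|YQ)-\delta\big)-O(1).
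\end{equation}

\emph{Bound on $I_{12}$:} By \eqref{Eq:Linear}, the triple $(K_1,K_2,L_1+L_2)$ is a function of $(\Omega,\ul U^n,D^b)$. It is also a function of $\ul M$ and is asymptotically uniform given $\Omega$. Using \eqref{Eq:Core},
\begin{align}
I_{12}&\ge I(K_1,K_2,L_1+L_2;Y^n|\Omega)-o(n)\nonumber\\
&\ge n_1+n_2+\log|\cL|-H(\ul U^nD^b|Y^n\Omega)-o(n)\ \ge\ n(\beta_{12}+\Gamma-3\delta)-o(n).\label{Eq:Sum}
\end{align}

\emph{Bound on $I_1$:} By \eqref{Eq:Linear}, $M_1$ is a function of $(\Omega,\ul U^n,D^b,M_2)$. Therefore
\[
H(M_1|M_2Y^n\Omega)\le H(\ul U^nD^b|K_2Y^n\Omega)=H(\ul U^nD^b|Y^n\Omega)-H(K_2|Y^n\Omega).
\]
The first $\min\{n_2,\lfloor n(H(U_2|YQ)-\delta)^+\rfloor\}$ bits of $K_2$ are the value of a uniformly random function at $U_2^n$. By Fact~\ref{Fact:PA} they are asymptotically uniform given $(Y^n,\Omega)$, so
\[
H(K_2|Y^n\Omega)\ge n\big(\min\{H(U_2|S_2Q),H(U_2|YQ)\}-\delta\big)-o(n).
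\]
Since $H(M_1|M_2\Omega)=n_1+\log|\cL|-o(n)$, inequality \eqref{Eq:Core} yields
\begin{align}
I_1&\ge n\big(H(U_1|S_1Q)-H(\ul U|YQ)+\min\{H(U_2|S_2Q),H(U_2|YQ)\}+\Gamma-3\delta\big)-o(n)\nonumber\\
&=n\big(\min\{\beta_{12},\beta_1\}+\Gamma-3\delta\big)-o(n).\label{Eq:Ind}
\end{align}
The bound on $I_2$ is symmetric.

\subsection{Collecting the Bounds}
Let $(\ul R,\ul\tau)\in\cR(\Gamma)$. Both rates are non-negative, so $R_j\le\min\{\beta_{12},\beta_j\}+\Gamma$. By \eqref{Eq:Sum}, \eqref{Eq:Ind} and the non-negativity of mutual information, the rates $(R_j-4\delta)^+$ and costs $\tau_j+\delta$ satisfy the conditions of Lemma~\ref{Lem:Outer} for large $n$. Letting $\delta\to0$ proves Thm.~\ref{Thm:Main}.\hfill$\square$

\begin{remark}
Lemma~\ref{Lem:Block} shows that, for a given $k$, our region lies in the $k$-letter extension of the UCC bound with time sharing, with auxiliaries $U_j^k$ and $D_j$. Thm.~\ref{Thm:Qubit} will show that no extension of fixed order contains our region on all channels.
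\end{remark}

\section{Enhancing the Bound via Abelian Groups}
\label{Sec:Group}
Linearity of $\varphi$ was used only in \eqref{Eq:Linear}, which holds for any group homomorphism. What changes over a group is the rate at which a random homomorphism has a uniform output. As in the group coding bounds of Sahebi and Pradhan \cite{SaP}, each subgroup imposes one constraint.

Let $\cV$ be a finite Abelian group and let $m$ range over the divisors of its exponent that exceed $1$. For a subgroup $\cB$, write $[V]_\cB$ for the coset $V+\cB$. Let $i_m(\cB)$ be the index in $\Z_m$ of the subgroup generated by $\{\chi(v):v\in\cB,\ \chi\in\mathrm{Hom}(\cV,\Z_m)\}$. Given a test channel and a check design, put
\begin{align*}
g(\cB)&=\min_{j\in[2]}\Big\{(1-\theta_j)\log|\cV/\cB|+\theta_jH([V_j]_\cB|U_jS_jQ,\,U_j\in\cA_j)\Big\},\\
\mu&=\max\Big\{\sum_mw_m\log m\ :\ w_m\ge0,\ \ \sum_mw_m\log i_m(\cB)\le g(\cB)\text{ for all subgroups }\cB\Big\}.
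\end{align*}

\begin{theorem}
\label{Thm:Group}
For every QMSTx, every test channel and every check design, $\cR(\Gamma)\subseteq\mathscr C$, where $\Gamma=(G+\mu-\log|\cV|)/k$.
\end{theorem}

For the additive group of a field, only the constraint for $\cB=\{0\}$ is non-trivial, and the statement reduces to Thm.~\ref{Thm:Main}. The next lemma is proved in Appendix~\ref{App:Hom}.

\begin{lemma}
\label{Lem:Hom}
Take $b$ IID copies of a classical pair $(V,A)$ with $V\in\cV$. Suppose that $w_m\ge0$ and $\sum_mw_m\log i_m(\cB)\le H([V]_\cB|A)$ for every subgroup $\cB$. Let $0<\delta<1$, and let $\varphi$ be an independent uniformly random homomorphism from $\cV^b$ to $\cL=\bigoplus_m\Z_m^{\lfloor b(1-\delta)w_m\rfloor}$. Then $\varphi(V^b)$ is asymptotically uniform given $(\varphi,A^b)$.
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{Thm:Group}]
The proof of \eqref{Eq:BlockA}, carried out in $\cV/\cB$, gives $H([D_j]_\cB|Q^kS_j^kU_j^k)\ge g(\cB)$. The proof of the second claim of Lemma~\ref{Lem:Block} is unchanged. Take $\varphi$ from Lemma~\ref{Lem:Hom}, with optimal weights and with slack small enough that $\log|\cL|\ge b(\mu-\delta)-O(1)$. Then \eqref{Eq:Linear} holds, and $L_j$ is asymptotically uniform given $(\Omega,S_j^n,U_j^n)$. Sec.~\ref{Sec:Main} uses no other property of $\varphi$ or $\cV$.
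\end{proof}

We now recall the QGC bound \cite[Thm.~2]{HSP}, which is stated for classical channels with independent states. Let $\cV=\Z_{p^r}$ with $p$ prime, and write $[v]_t=v\bmod p^t$. Let $J_1,J_2\in\Z_{p^r}$ be conditionally independent of each other and of all other registers given $Q$, with $H([J_j]_1|Q)>0$. The QGC region is $\cR(\GQ)$, where
\[
\GQ=r\log p-H(W|\ul UYQ)-\lambda H(J_1+J_2|Q),\qquad
\lambda=\max_{j\in[2],\,t\in[r]}\frac{t\log p-H([V_j]_t|U_jS_jQ)}{H([J_j]_t|Q)}.
\]
Taking $t=r$ and using $H(J_1+J_2|Q)\ge H(J_j|Q)$ shows that
\begin{equation}
\label{Eq:QGCle}
\GQ\le\GU,
\end{equation}
where the expression $\GU$ is evaluated over $\Z_{p^r}$.

\begin{prop}
\label{Prop:QGC}
For every QMSTx, each region $\cR(\GQ)$ is contained in a region of Thm.~\ref{Thm:Group} with $k=1$.
\end{prop}

\begin{proof}
Choose an integer $d\ge\max\{\lambda,1\}$. Append to $Q$ an independent bit that equals $1$ with probability $\lambda/d$, and call the result $Q'$. Define $V_j'\in\cV'=\Z_{p^r}^{1+d}$ by appending $d$ coordinates to $V_j$. These are conditionally independent copies of $J_j$ if the bit is $1$, and zeros otherwise. The $\beta$'s and the costs are unchanged, and
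\[
H(V_1'+V_2'|\ul UYQ')=H(W|\ul UYQ)+\lambda H(J_1+J_2|Q).
\]
Take $k=1$, $\cA_j=\cU_j$ and the trivial measurement. Then $\Gamma=\mu-H(V_1'+V_2'|\ul UYQ')$, so it suffices to prove $\mu\ge r\log p$.

Set $w_{p^r}=1$ and all other weights to zero. For a subgroup $\cB$ of $\cV'$, let $t\in\{0,\dots,r\}$ be the largest integer with $\cB\subseteq p^t\cV'$. Then $i_{p^r}(\cB)=p^t$, and $[V_j']_\cB$ determines $V_j'\bmod p^t$. By the definition of $\lambda$,
\[
H([V_j']_\cB|U_jS_jQ')\ge H([V_j]_t|U_jS_jQ)+\lambda H([J_j]_t|Q)\ge t\log p .
\]
The weights are therefore feasible.
\end{proof}

\section{Communicating over Two Defective Memories}
\label{Sec:Compare}
We return to Ex.~\ref{Ex:Mem}. Let $C_\Sigma$ be its sum capacity, and let $\Rnew$ be the supremum of the sum rates given by Thm.~\ref{Thm:Main}. Define
\[
R^{(\ell)}=\frac1\ell\sup\,(\beta_{12}+\GU),
\]
where the supremum is over all test channels for $\ell$ uses of the channel. It allows any $Q$, any finite auxiliary alphabets and any finite Abelian group. By \eqref{Eq:QGCle}, $R^{(\ell)}$ is an upper bound on the sum rate in the closed convex hull of the $\ell$-letter IID, UCC and QGC regions.

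\subsection{A Limit on the Earlier Inner Bounds}
Let $\overline\omega=\frac1q\sum_z\omega_z$. Let $\eta\in[0,1]$ be a constant such that every PMF $p$ on $\Fq$ satisfies
\begin{equation}
\label{Eq:Eta}
D\Big(\sum_zp(z)\omega_z\,\Big\|\,\overline\omega\Big)\le\eta\,\big(\log q-H(p)\big),
\end{equation}
where $D(\cdot\|\cdot)$ is the relative entropy. In the erasure case, \eqref{Eq:Eta} holds with equality for $\eta=1-\epsilon$.

\begin{lemma}
\label{Lem:Info}
Consider $\ell$ uses of Ex.~\ref{Ex:Mem}. Let $Q$ be independent of the states, and let $A_1,A_2$ be classical variables such that $(A_1,S_1^\ell,X_1^\ell)$ and $(A_2,S_2^\ell,X_2^\ell)$ are independent given $Q$. Let $N_j=\sum_tE_{jt}$. Let the random variable $y_j$ be the mutual information between $A_j$ and $S_j^\ell$ conditioned on the realized value of $(Q,E_j^\ell)$. Then
\[
I(\ul A;B^\ell|\ul E^\ell Q)\le\eta\;\E\min_{j\in[2]}\{N_j\log q+y_j\}.
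\]
\end{lemma}

\begin{proof}
We first tensorize \eqref{Eq:Eta} by the usual chain rule argument. For any law of $Z^\ell$, let $\nu$ be the joint state of $Z^\ell B^\ell$. Then
\begin{align*}
D(\nu^{B^\ell}\|\overline\omega^{\otimes\ell})&=\sum_tD(\nu^{B^{t-1}B_t}\|\nu^{B^{t-1}}\otimes\overline\omega)
\le\sum_tD(\nu^{Z^{t-1}B_t}\|\nu^{Z^{t-1}}\otimes\overline\omega)\\
&\le\eta\sum_t\big(\log q-H(Z_t|Z^{t-1})\big)=\eta\big(\ell\log q-H(Z^\ell)\big).
\end{align*}
The first inequality is data processing. The second is \eqref{Eq:Eta} applied for each value of $Z^{t-1}$.

Now condition on a value of $(Q,\ul E^\ell)$. The two senders' variables remain independent. Holevo information is at most the average relative entropy to any fixed state, so $I(\ul A;B^\ell)\le\eta(\ell\log q-H(Z^\ell|\ul A))$. Since $Z_j^\ell$ and $E_j^\ell$ determine $S_j^\ell$,
\[
H(Z^\ell|\ul A)\ge H(Z^\ell|\ul AZ_{j'}^\ell)=H(Z_j^\ell|A_j)\ge H(S_j^\ell|A_j)=(\ell-N_j)\log q-y_j .
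\]
Choose the better $j$ and average.
\end{proof}

\begin{prop}
\label{Prop:Old}
For Ex.~\ref{Ex:Mem}, if $\eta(1+\ell a_1)\le1$, then $R^{(\ell)}\le\ell\,\eta\,a_1a_2\log q$.
\end{prop}

\begin{proof}
Fix an $\ell$-letter test channel, put $A_j=(U_j,V_j)$, and omit the superscripts $\ell$. By definition,
\[
\beta_{12}+\GU\le H(A_1|S_1Q)+H(U_2|S_2Q)-H(\ul UW|\ul EQ)+I(\ul UW;B|\ul EQ).
\]
The senders' variables are independent given $Q$, and $V_1=W-V_2$. Hence
\[
H(\ul UW|\ul EQ)\ge H(\ul U|\ul EQ)+H(W|\ul UV_2\ul EQ)=H(A_1|E_1Q)+H(U_2|E_2Q).
\]
Moreover, $H(U_2|S_2Q)\le H(U_2|E_2Q)$ and $H(A_1|E_1Q)-H(A_1|S_1Q)=\E\,y_1$. The same steps apply with the senders exchanged. With $y=\max_j\E\,y_j$, we obtain
\begin{equation}
\label{Eq:Relax}
\beta_{12}+\GU\le I(\ul A;B|\ul EQ)-y .
\end{equation}
In Lemma~\ref{Lem:Info}, use $j=1$ when $N_1=0$ and $j=2$ when $N_1\ge1$. This gives
\[
\min_j\{N_j\log q+y_j\}\le y_1+N_1(N_2\log q+y_2).
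\]
The variable $N_1$ has mean $\ell a_1$ and is independent of $(Q,E_2^\ell)$, which determines $N_2$ and $y_2$. Thus \eqref{Eq:Relax} implies
\[
\beta_{12}+\GU\le\eta\big(y+\ell a_1(\ell a_2\log q+y)\big)-y
=\ell^2\eta\,a_1a_2\log q+\big(\eta(1+\ell a_1)-1\big)y .
\]
The last term is not positive.
\end{proof}

\subsection{Outer Bounds}
\begin{prop}
\label{Prop:Outer}
For Ex.~\ref{Ex:Mem}, $C_\Sigma\le\eta\,a_1\log q$. In the erasure case,
\[
C_\Sigma\le\overline C:=\frac{(1-\epsilon)a_1a_2}{\gamma}\log q,\qquad\text{where }\gamma=1-(1-\epsilon)(1-a_2).
\]
\end{prop}

\begin{proof}
Take a sequence of codes achieving $\ul R$, and let $M_1,M_2$ now denote their messages. The messages are independent of $\ul E^n$. Fano's inequality and the Holevo bound give $n(R_1+R_2)\le I(\ul M;B^n|\ul E^n)+o(n)$. Lemma~\ref{Lem:Info} with $\ell=n$ and $A_j=M_j$, for which $y_j=0$, proves the first bound.

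In the erasure case, define for $\mathcal T\subseteq[n]$
\[
d(\mathcal T)=|\mathcal T|\log q-H(Z_{1,\mathcal T}|M_1E_1^n).
\]
This function is non-negative and supermodular. Stuck cells are uniform given $(M_1,E_1^n)$, so $d([n])\le na_1\log q$.

Condition on the set $\mathcal T$ of unerased positions and on the set $\mathcal F$ of working cells of sender $2$. On $\mathcal T\setminus\mathcal F$ the cells of sender $2$ are stuck, so $Z_{\mathcal T\setminus\mathcal F}$ is uniform given $(\ul M,E_1^n)$. For the remaining positions, condition further on $Z_2^n$. This gives
\[
H(Z_{\mathcal T}|\ul ME_1^n)\ge|\mathcal T\setminus\mathcal F|\log q+H(Z_{1,\mathcal T\cap\mathcal F}|Z_{1,\mathcal T\setminus\mathcal F}M_1E_1^n).
\]
Subtract this from $|\mathcal T|\log q$ and average. Since $\mathcal T$ is independent of $(\ul M,\ul E^n,Z^n)$,
\[
I(\ul M;B^n|\ul E^n)\le\E\big[d(\mathcal T)-d(\mathcal T\setminus\mathcal F)\big]=\psi(1-\epsilon)-\psi(1-\gamma).
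\]
Here $\psi(x)$ is the mean of $d$ on a random set that contains each position independently with probability $x$.

The second derivative of $\psi$ is a sum of averaged mixed second differences of $d$, which are non-negative. So $\psi$ is convex; this is the familiar monotonicity of erasure EXIT functions \cite{AKB}. Because $1-\gamma\le1-\epsilon\le1$,
\[
\psi(1-\epsilon)-\psi(1-\gamma)\le\frac{\gamma-\epsilon}{\gamma}\big(\psi(1)-\psi(1-\gamma)\big)\le\frac{(1-\epsilon)a_2}{\gamma}\,na_1\log q .\qedhere
\]
\end{proof}

\subsection{Comparison of the Bounds}
In Thm.~\ref{Thm:Main}, take $Q$ constant, $X_j$ uniform and independent of $S_j$, $U_j=E_j$, $V_j=Z_j$ and $\cA_j=\{1\}$. Each $U_j$ is determined both by $S_j$ and by $Y$, so $\beta_1=\beta_2=\beta_{12}=0$. At a marked letter $V_j$ is uniform given the state, so $\Lambda=0$. The region is therefore the triangle
\begin{equation}
\label{Eq:Triangle}
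R_1+R_2\le G/k,\qquad\text{with }\theta_j=1-(1-a_j)^k .
\end{equation}

\begin{theorem}
\label{Thm:Erasure}
Consider the erasure case of Ex.~\ref{Ex:Mem}.
\begin{enumerate}
\item For all $q$, $a_1$, $a_2$ and $\epsilon$, Thm.~\ref{Thm:Main} achieves every pair with $R_1+R_2\le\overline C/e$, and no pair with $R_1+R_2>\overline C$ is achievable.
\item If $(1-\epsilon)(1+a_1)\le1$, then $R^{(1)}=(1-\epsilon)a_1a_2\log q=\gamma\overline C$, and this is the largest sum rate in Thm.~\ref{Thm:Old}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the measurement test whether $B$ is erased. Then $h=\log q$ at an erased letter and $h=0$ otherwise. Hence $G=\theta_1\theta_2(1-\epsilon)^k\log q$, and \eqref{Eq:Triangle} becomes \eqref{Eq:ExRate}. By the inequality of arithmetic and geometric means,
\[
\theta_j=a_j\sum_{i=0}^{k-1}(1-a_j)^i\ge ka_j(1-a_2)^{(k-1)/2}.
\]
It follows that $G/k\ge\overline C\,k\gamma(1-\gamma)^{k-1}$. Choose $k=\lfloor1/\gamma\rfloor$, so that $\frac1{k+1}<\gamma\le\frac1k$. The function $x(1-x)^{k-1}$ increases on $[0,1/k]$, so
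\[
k\gamma(1-\gamma)^{k-1}\ge\Big(\frac{k}{k+1}\Big)^k\ge\frac1e .
\]
Together with Prop.~\ref{Prop:Outer}, this proves part 1.

The upper bound in part 2 is Prop.~\ref{Prop:Old} with $\ell=1$. It is attained by $U_1=X_1$ uniform and independent of $S_1$, with $X_2$ and all other auxiliaries constant.
\end{proof}

For $q=2$, $a_1=a_2=\frac14$ and $\epsilon=\frac15$, the largest sum rate in Thm.~\ref{Thm:Old} is exactly $0.05$, while checks of length two give $0.06125$. For $a_1=a_2=\epsilon=a<1$, we have $\gamma\le2a$, so $\Rnew/R^{(1)}\ge1/(2ea)$. The last example has non-commuting outputs, and on it the new bound is asymptotically tight.

\begin{theorem}
\label{Thm:Qubit}
Let $0<c<1$. In Ex.~\ref{Ex:Mem}, take $q=2$, $a_1=c^3$, $a_2=c$, and pure qubit states $\omega_z=|v_z\rangle\langle v_z|$ with $|\langle v_0|v_1\rangle|=c$. As $c\to0$,
\[
c^3\big(1-O(\sqrt c)\big)\le\Rnew\le C_\Sigma\le c^3 .
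\]
On the other hand, $R^{(\ell)}\le\ell c^4$ whenever $\ell\le2/(3c)$. In particular, $\Rnew/C_\Sigma\to1$, and $R^{(\ell)}/C_\Sigma\to0$ for every fixed $\ell$.
\end{theorem}

\begin{proof}
Use the trivial measurement. Given $\ul U$, the sum $W=Z$ is uniform, and $\overline\omega$ has eigenvalues $(1\pm c)/2$. Thus $h$ is the constant $1-h_b(\frac{1+c}2)$, which is at most $c^2$. Take $k=\lceil c^{-3/2}\rceil$. We have $\theta_1\ge kc^3(1-kc^3)$ and $\theta_2\ge1-e^{-kc}$. For small $c$, \eqref{Eq:Triangle} gives
\[
\Rnew\ge\frac{\theta_1\theta_2(1-kc^2)}{k}\ge c^3(1-kc^3)(1-e^{-kc})(1-kc^2)=c^3\big(1-O(\sqrt c)\big).
\]
Appendix~\ref{App:Eta} shows that \eqref{Eq:Eta} holds with $\eta=1-\frac23c^2$. Prop.~\ref{Prop:Outer} gives $C_\Sigma\le c^3$. If $\ell\le2/(3c)$, then $\eta(1+\ell c^3)\le(1-\frac23c^2)(1+\frac23c^2)\le1$, and Prop.~\ref{Prop:Old} gives $R^{(\ell)}\le\ell c^4$.
\end{proof}

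\appendices
\section{Proof of Lemma~\ref{Lem:Hom}}
\label{App:Hom}
Put $\alpha(\cB)=\sum_mw_m\log i_m(\cB)$. Suppose that the entries of $x\in\cV^b$ generate $\cB$. Evaluation at $x$ is a homomorphism from $\mathrm{Hom}(\cV^b,\Z_m)$ onto the subgroup of $\Z_m$ of index $i_m(\cB)$. The coordinates of $\varphi$ are independent, so
\begin{equation}
\label{Eq:Coll}
|\cL|\,P(\varphi(x)=0)=\prod_mi_m(\cB)^{\lfloor b(1-\delta)w_m\rfloor}\le2^{b(1-\delta)\alpha(\cB)} .
\end{equation}
The product equals $1$ when $\alpha(\cB)=0$.

Choose $\delta'>0$ smaller than every positive value of $\delta\alpha(\cB)$. Call $(v^b,a^b)$ good if
\[
P(V^b\in v^b+\cB^b\mid A^b=a^b)\le2^{-b(\alpha(\cB)-\delta')}\quad\text{for all subgroups }\cB .
\]
By the hypothesis and the law of large numbers, $(V^b,A^b)$ is good with probability $1-o(1)$.

Fix $a^b$. Let $p'$ be the conditional PMF of $V^b$ restricted to good sequences, and let $\zeta\le1$ be its total mass. The Cauchy--Schwarz inequality gives
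\begin{align*}
\Big(\E_\varphi\sum_{u\in\cL}\Big|p'(\varphi^{-1}(u))-\frac{\zeta}{|\cL|}\Big|\Big)^2
&\le\sum_{v^b,\tilde v^b}p'(v^b)p'(\tilde v^b)\Big(|\cL|\,P\big(\varphi(v^b-\tilde v^b)=0\big)-1\Big)\\
&\le\sum_{\cB:\,\alpha(\cB)>0}2^{b(1-\delta)\alpha(\cB)}\,2^{-b(\alpha(\cB)-\delta')} .
\end{align*}
In the second step we grouped the pairs by the subgroup that the entries of their difference generate, and used \eqref{Eq:Coll} and goodness. The last sum tends to zero and does not depend on $a^b$. Restoring the sequences that are not good adds $o(1)$ to the average distance.\hfill$\square$

\section{The Constant $\eta$ for Two Pure States}
\label{App:Eta}
Put $s=\sqrt{1-c^2}$. In suitable coordinates, $\omega_0$ and $\omega_1$ have Bloch vectors $(c,\pm s,0)$. Their mixture with weights $\frac{1\pm x}2$ has Bloch vector $(c,sx,0)$, of length $r=\sqrt{c^2+s^2x^2}$. Let
\[
\phi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),
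\]
so that $\phi'(x)=\operatorname{artanh}x$ and $\phi''(x)=1/(1-x^2)$. The trace of the mixture against $\ln\overline\omega$ does not depend on $x$. In nats, the left side of \eqref{Eq:Eta} is therefore $f(x)=\phi(r)-\phi(c)$, and the right side is $\eta\,\phi(x)$.

We have $r'=s^2x/r$, $r''=s^2c^2/r^3$ and $1-r^2=s^2(1-x^2)$. For $|x|<1$ it follows that
\[
(1-x^2)f''(x)=1-\frac{c^2}{r^2}\Big(1-\frac{(1-r^2)\operatorname{artanh}r}{r}\Big)
=1-\frac{c^2}{r^2}\sum_{i\ge1}\frac{2r^{2i}}{4i^2-1}\le1-\frac23c^2 .
\]
Thus $f''\le(1-\frac23c^2)\phi''$. Both $f$ and $\phi$ vanish at $0$ together with their first derivatives. Integrating twice, and using continuity at $x=\pm1$, gives $f\le(1-\frac23c^2)\phi$ on $[-1,1]$.\hfill$\square$

\end{document}
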